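# The generalized viscosity explicit rule for strict pseudo-contractions without a common fixed point in a $q$-uniformly smooth Banach space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized viscosity explicit rule for a sequence of $\lambda$-strict pseudo-contractions $T_n$ in a $q$-uniformly smooth Banach space, without assuming a common fixed point. Suppose that $T_n$ tends in a weighted mean to a mapping $T$ that has fixed points. Under conditions on the step sizes $\theta_n$ and the viscosity weights $\alpha_n$, we prove strong convergence to the viscosity solution $x^*$ of $T$, provided that the defects $x^*-T_nx^*$ satisfy a cancellation condition. In a Hilbert space with a direction orthogonal to all defects, and for $\theta_n\le2\theta_{n+1}$, this condition is also necessary for convergence for all such families with the given defects.

We then take constant inner parameters, $\theta_n=\theta n^{-a}$ and $\alpha_n=\alpha n^{-b}$ with $a,b>0$, and families with $\sum_{k\le n}(T_kx-Tx)=O(n^d)$, where $0\le d<1$. For each $q\in(1,2]$, convergence holds for all such families in all $q$-uniformly smooth spaces exactly when $a<b\le1$ and $b<a+q(a-d)$.

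**Keywords:** Strict pseudo-contraction; Banach space; Viscosity method; Inconsistent family; Strong convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real smooth Banach space $E$, and $1<q\le2$. The generalized duality mapping $j_q:E\to E^*$ is determined by
$$\langle x,j_qx\rangle=\|x\|^q,\qquad \|j_qx\|=\|x\|^{q-1}.$$
We write $F(T)$ for the set of fixed points of $T$, and $\Pi_C$ for the set of contractions $f:C\to C$. For $\lambda>0$, we call $T:C\to C$ a *$\lambda$-strict pseudo-contraction* if $A=I-T$ satisfies
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\lambda\|Ax-Ay\|^q,\qquad x,y\in C.\tag{1}$$

**Example 1.1** The metric projections onto two disjoint closed convex sets $K_1,K_2$ in a Hilbert space are $1$-strict pseudo-contractions with no common fixed point. The fixed points of their average are the minimizers of $d(\cdot,K_1)^2+d(\cdot,K_2)^2$.

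The viscosity method is due to Moudafi [1], and Xu [2] extended it to uniformly smooth spaces. Marino et al. [3] combined it with an explicit midpoint step. For a sequence $\{T_n\}$ of $\lambda$-strict pseudo-contractions and $S_n=(1-\theta_n)I+\theta_nT_n$, Khuangsatung and Sunthrayuth [4] considered the rule
$$\begin{cases}\bar x_{n+1}=\beta_nx_n+(1-\beta_n)S_nx_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_n\big(t_nx_n+(1-t_n)\bar x_{n+1}\big),\quad n\ge1.\end{cases}\tag{2}$$
Their strong convergence theorem [4, Theorem 3.1] is set in a uniformly convex and $q$-uniformly smooth space. It requires the AKTT-condition, that is, summability of $\sup_{x\in C}\|T_{n+1}x-T_nx\|$. It also requires that the limit mapping $T$ satisfy $F(T)=\bigcap_nF(T_n)\ne\emptyset$.

When common fixed points exist, uniform convexity and variation conditions are known to be avoidable for related schemes; see Song and Wang [5] and Aoyama and Toyoda [6]. When they do not exist, one may regard the defects $x^*-T_nx^*$ as errors. The usual conditions then ask that their norms be summable or $o(\alpha_n)$ [7, 8]; see [9] for recent work on inexact iterations. These conditions make no use of cancellation, and they exclude alternation between the two projections of Example 1.1.

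Inconsistent families have instead been treated with small steps [10, 11]. Even in $\mathbb R^3$, the limit cycles of under-relaxed projections need not converge as the step tends to zero [12]. Regularization selects a solution. Treating a whole cycle as one step with an error $O(\theta_n^2)$ leads to the condition $\theta_n^2=o(\alpha_n)$; compare the incremental subgradient method in [13].

This leaves two questions.

**Question 1** Does (2) converge strongly if the $T_n$ have no common fixed point and converge only in the mean?

**Question 2** Exactly how much inconsistency does (2) tolerate?

Theorem 3.1 answers Question 1 under a cancellation condition on the defects. Theorem 3.3 shows that this condition is exact in Hilbert spaces, under the two mild restrictions stated in the abstract. Theorem 4.1 gives the exact range of power-type parameters for every $q\in(1,2]$. For periodic families, the bound $\theta_n^2=o(\alpha_n)$ improves to $\theta_n^{q+1}=o(\alpha_n)$, and the exponent $q+1$ is optimal.

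The proof compares $x_n$ with a moving point $x^*+r_n$. Shifted reference points of this kind were used by Mishchenko, Khaled and Richtárik [14] for shuffled gradient methods in Euclidean space. Our notion of a negligible sequence is that of Kushner and Clark [15].

## 2 Preliminaries

The space $E$ is *$q$-uniformly smooth* if, for some $c>0$,
$$\tfrac12(\|x+y\|+\|x-y\|)-1\le c\|y\|^q\quad\text{whenever }\|x\|=1.$$
We assume this from now on. Hilbert spaces have this property with $q=2$, and $L_p$ and $\ell_p$, $1<p<\infty$, have it with $q=\min\{p,2\}$.

**Lemma 2.1** ([16]) *There is $\kappa_q>0$ such that, for all $x,y\in E$,*
$$\|x\|^q+q\langle y,j_qx\rangle\le\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+\kappa_q\|y\|^q.\tag{3}$$
*In a Hilbert space, $\kappa_2=1$.*

Estimating $\|x+y+v\|^q$ twice from below and once from above by (3) gives $q\langle v,j_q(x+y)-j_qx\rangle\le\kappa_q\|y+v\|^q$. Taking the supremum over $\|v\|=\|y\|$, we get
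$$q\|j_q(x+y)-j_qx\|\le2^q\kappa_q\|y\|^{q-1}.\tag{4}$$

**Lemma 2.2** ([17, 2]) *Let $S:C\to C$ be nonexpansive with $F(S)\neq\emptyset$. For $u\in C$, the solution of $p_t=tu+(1-t)Sp_t$ converges strongly, as $t\downarrow0$, to a point $Qu\in F(S)$. The mapping $Q$ is nonexpansive, and $Qu$ is the only $p\in F(S)$ with $\langle u-p,j_q(z-p)\rangle\le0$ for all $z\in F(S)$.*

We put
$$L=\lambda^{-1/(q-1)},\quad\delta_0=(q\lambda/\kappa_q)^{1/(q-1)},\quad\delta=\min\{1,\delta_0\},\quad h(s)=q\lambda s-\kappa_qs^q.$$
Thus $h\ge0$ on $[0,\delta_0]$. By (1), $I-T$ is $L$-Lipschitz for every $\lambda$-strict pseudo-contraction $T$. The class of these mappings is closed under convex combinations and pointwise limits.

**Lemma 2.3** *Let $A$ satisfy (1), let $x,p\in C$, $r\in E$ and $s\ge0$, and put $w=Ax-Ap$. Then*
$$\|x-p-r-sw\|^q\le\|x-p-r\|^q-h(s)\|w\|^q+2^q\kappa_qs\|w\|\|r\|^{q-1}.$$

*Proof* Apply the upper bound in (3) at $x-p-r$. Replace $j_q(x-p-r)$ by $j_q(x-p)$ using (4), and then use (1). ∎

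The case $r=0$ gives the known fact that $I-\delta A$ is a nonexpansive self-mapping of $C$. Hence, if $T$ is a $\lambda$-strict pseudo-contraction with $F(T)\neq\emptyset$, Lemma 2.2 provides a mapping $Q:C\to F(T)$. For $f\in\Pi_C$, the fixed point $x^*$ of $Q\circ f$ is the unique point of $F(T)$ with
$$\langle f(x^*)-x^*,j_q(z-x^*)\rangle\le0,\qquad z\in F(T).\tag{5}$$
We call $x^*$ the *viscosity solution*.

**Lemma 2.4** *Let $U_k$ be $\lambda$-strict pseudo-contractions converging pointwise to $T$, where $F(T)\ne\emptyset$. If $\{v_k\}\subset C$ is bounded and $v_k-U_kv_k\to0$, then*
$$\limsup_k\langle f(x^*)-x^*,j_q(v_k-x^*)\rangle\le0.$$

*Proof* Use Lemma 2.2 with $u=f(x^*)$ and $S=I-\delta(I-T)$. Then $p_t\to x^*$, and $p_t-Tp_t$ is a positive multiple of $u-p_t$. By (1),
$$\langle p_t-U_kp_t,j_q(v_k-p_t)\rangle\le\langle v_k-U_kv_k,j_q(v_k-p_t)\rangle\to0.$$
Therefore $\limsup_k\langle u-p_t,j_q(v_k-p_t)\rangle\le0$. Now let $t\downarrow0$ and use (4). ∎

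**Definition 2.5** ([15]) Let $\{\omega_n\}\subset(0,1]$, and let $\{v_n\}$ be a sequence in a normed space. We write $v_n\ll\omega_n$ if, for all $\ell,\epsilon>0$, there is $N$ such that
$$\Big\|\sum_{k=m}^nv_k\Big\|\le\epsilon\quad\text{whenever } n\ge m\ge N\text{ and }\sum_{k=m}^n\omega_k\le\ell.$$

This relation is preserved by sums and implies $v_n\to0$. It holds if $\|v_n\|=o(\omega_n)$ or if $\sum v_n$ converges.

If $\sum\omega_n=\infty$, we can split $\mathbb N$ into consecutive intervals whose $\omega$-sums lie in $[1,2]$. We call these *$\omega$-blocks*. For $v_n\ge0$, the relation $v_n\ll\omega_n$ means that the sums of $v_n$ over the $\omega$-blocks tend to zero.

**Lemma 2.6** (cf. [18]) *Let $\sum\omega_n=\infty$, $0<\sigma\le1$ and $v_n\ll\omega_n$. If $\phi_{n+1}=(1-\sigma\omega_n)\phi_n+v_n$, then $\phi_n\to0$.*

*Proof* Let $n$ lie in an $\omega$-block that starts at $m$. Then $\phi_{n+1}=\pi\phi_m+\sum_{k=m}^n\pi_kv_k$, where $0\le\pi\le\pi_m\le\dots\le\pi_n=1$. By Abel summation, the last sum has norm at most $\max_{m\le i\le n}\|\sum_{k=i}^nv_k\|$, which tends to zero as $m\to\infty$. At the end of the block, $\pi\le e^{-\sigma}$. The assertion follows. ∎

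## 3 Main results

Let $\alpha_n\in(0,1)$, $\beta_n,t_n\in[0,1]$ and $\theta_n\in(0,\delta]$. Put
$$A_n=I-T_n,\qquad\gamma_n=(1-t_n)(1-\beta_n),\qquad\tau_n=(1+\gamma_n)\theta_n.$$
Then (2) takes the form
$$z_n=x_n-\gamma_n\theta_nA_nx_n,\quad y_n=z_n-\theta_nA_nz_n,\quad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\tag{6}$$

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real $q$-uniformly smooth Banach space $E$, and let $f\in\Pi_C$ have coefficient $\rho\in(0,1)$. Let $T_n:C\to C$ be $\lambda$-strict pseudo-contractions, and let $T:C\to C$ have a fixed point. Assume:*

- **(A1)** *$\sum\alpha_n=\infty$ and $\alpha_n\ll\theta_n$;*
- **(A2)** *$\liminf_n\big(\delta_0-\theta_n+\gamma_n(1-\gamma_n)\big)>0$;*
- **(A3)** *$\tau_n(T_nx-Tx)\ll\theta_n$ for every $x\in C$.*

*Then $T$ is a $\lambda$-strict pseudo-contraction. Let $x^*$ be its viscosity solution, and put $e_n=x^*-T_nx^*$. Assume further:*

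- **(A4)** *there is a sequence $\{r_n\}\subset E$ such that*
$$\theta_n\big(\|r_n\|+\gamma_n\theta_n\|e_n\|\big)^q+\|r_{n+1}-r_n+\tau_ne_n\|\ll\alpha_n.$$

*Then, for every $x_1\in C$, the sequence generated by (2) converges strongly to $x^*$.*

Condition (A4) splits $\tau_ne_n$ into a telescoping part and a remainder. The remainder is charged at its norm, as in the usual error conditions. The telescoping part is charged only at a $q$th power.

*Proof* By (A1), $\alpha_n\to0$ and $\sum\theta_n=\infty$. Let $I_k=\{m_k,\dots,m_{k+1}-1\}$ be the $\theta$-blocks, and put
$$\bar\alpha_k=\sum_{n\in I_k}\alpha_n,\qquad U_k=\Big(\sum_{n\in I_k}\tau_n\Big)^{-1}\sum_{n\in I_k}\tau_nT_n.$$
Then $\bar\alpha_k\to0$ by (A1), and $U_k\to T$ pointwise by (A3). Hence $T$ is a $\lambda$-strict pseudo-contraction.

Write
$$g_n=\tau_ne_n,\qquad R_n=\|r_n\|+\gamma_n\theta_n\|e_n\|,\qquad\varepsilon_n=r_{n+1}-r_n+g_n.$$
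Condition (A3) at $x^*$ gives $g_n\ll\theta_n$. Since $\bar\alpha_k\to0$, condition (A4) gives $\sum_{I_k}(\theta_n\|r_n\|^q+\|\varepsilon_n\|)\to0$. So both $\min_{I_k}\|r_n\|$ and the oscillation of $r_n$ on $I_k$ tend to zero. Consequently,
$$r_n\to0,\qquad g_n\to0,\qquad R_n\to0.$$
After discarding finitely many blocks, we may assume that $\alpha_n\le\frac12$, that $\bar\alpha_k\le1$, and that $\delta_0-\theta_n+\gamma_n(1-\gamma_n)\ge2\sigma$ for some $\sigma>0$. Below, $c,c_1,c_2$ and $K$ denote positive constants independent of $n$, and $K$ may change from line to line.

*Step 1. The two inner steps.* Put
$$u_n=x_n-x^*-r_n,\qquad v_n=y_n-x^*-(r_n-g_n),$$
$$w_n=A_nx_n-e_n,\qquad w_n'=A_nz_n-e_n.$$
By (6),
$$z_n-x^*-(r_n-\gamma_n\theta_ne_n)=u_n-\gamma_n\theta_nw_n,\qquad v_n=u_n-\gamma_n\theta_nw_n-\theta_nw_n'.$$
The Lipschitz property of $A_n$ gives
$$\|w_n'-w_n\|\le L\gamma_n\theta_n\|w_n\|+LR_n.\tag{7}$$
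Apply Lemma 2.3 first with $(x,r,s)=(x_n,r_n,\gamma_n\theta_n)$ and then with $(x,r,s)=(z_n,r_n-\gamma_n\theta_ne_n,\theta_n)$, taking $p=x^*$ both times. With (7), this yields
$$\|v_n\|^q\le\|u_n\|^q-h(\gamma_n\theta_n)\|w_n\|^q-h(\theta_n)\|w_n'\|^q+K\theta_n(\|w_n\|+R_n)R_n^{q-1}.$$

For each $n$, either $\theta_n\le\delta_0-\sigma$ or $\gamma_n\le1-\sigma$. Hence $\gamma_n\theta_n$ stays away from $\delta_0$, and $h(\gamma_n\theta_n)\ge c_1\gamma_n\theta_n$. If $\gamma_n\ge\min\{\sigma,1/(2L)\}$, this gives $h(\gamma_n\theta_n)\ge c_2\theta_n$.

Otherwise $\theta_n\le\delta_0-\sigma$, so $h(\theta_n)\ge c_2\theta_n$. In this case (7) gives $\|w_n\|\le2\|w_n'\|+2LR_n$, and thus $\|w_n'\|^q\ge4^{-q}\|w_n\|^q-L^qR_n^q$.

In both cases, Young's inequality applied to $\|w_n\|R_n^{q-1}$ leads to
$$\|v_n\|^q\le\|u_n\|^q-2c\theta_n\|w_n\|^q+K\theta_nR_n^q.\tag{8}$$

*Step 2. Boundedness.* Put $\varphi=f(x^*)-x^*$ and $s_n=\|u_n\|^q$. We have
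$$u_{n+1}=(1-\alpha_n)v_n+\alpha_n\big(f(x_n)-x^*-r_n+g_n\big)-\varepsilon_n.$$
Since $\|f(x_n)-f(x^*)\|\le\rho\|u_n\|+\|r_n\|$, we can write this as
$$u_{n+1}=(1-\alpha_n)v_n+\alpha_nf_n+\alpha_n\varphi+\varepsilon_n',\tag{9}$$
where $\|f_n\|\le\rho\|u_n\|$ and
$$\|\varepsilon_n'\|\le\|\varepsilon_n\|+\alpha_n(2\|r_n\|+\|g_n\|)\ll\alpha_n.$$
The lower bound in (3), applied at $u_{n+1}$, and convexity give
$$s_{n+1}\le(1-\alpha_n)\|v_n\|^q+\rho\alpha_ns_n+q\langle\alpha_n\varphi+\varepsilon_n',j_qu_{n+1}\rangle.$$
Put $\chi_n=K\theta_nR_n^q+q\|\varepsilon_n'\|$, so that $\chi_n\ll\alpha_n$. By (8),
$$\begin{aligned}s_{n+1}\le{}&\big(1-(1-\rho)\alpha_n\big)s_n-c\theta_n\|w_n\|^q+q\alpha_n\langle\varphi,j_qu_{n+1}\rangle\\&+\chi_n\max\{1,\|u_{n+1}\|^{q-1}\}.\end{aligned}\tag{10}$$

Define $\phi_1=0$ and $\phi_{n+1}=(1-(1-\rho)\alpha_n)\phi_n+q\|\varphi\|\alpha_n+\chi_n$. By Lemma 2.6, $\Phi=\sup_n\phi_n$ is finite. Fix $N$ and let $M=\max\{1,\|u_1\|,\dots,\|u_N\|\}$. Then (10) gives $s_n\le s_1+\Phi M^{q-1}$ for $n\le N$, whence $M\le1+s_1+\Phi$. Thus $\{u_n\}$, $\{v_n\}$ and $\{x_n\}$ are bounded.

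*Step 3. Blocks with little dissipation.* Define
$$D_k=\sum_{n\in I_k}\theta_n\|w_n\|^q,\qquad G_k=\max_{n\in I_k}\big[q\langle\varphi,j_qu_{n+1}\rangle+(1-\rho)(s_{m_k}-s_n)\big].$$
The sequence $\{G_k\}$ is bounded. We claim that $\limsup G_k\le0$ along every subsequence on which $D_k\to0$. All limits in this step are taken along such a subsequence.

By (7) and (9),
$$\|u_{n+1}-u_n\|\le K\theta_n(\|w_n\|+R_n)+K\alpha_n+\|\varepsilon_n'\|.$$
Hölder's inequality shows that $\sum_{I_k}\theta_n\|w_n\|\to0$, and so $\sum_{I_k}\|u_{n+1}-u_n\|\to0$. As $r_n\to0$, it follows that $\max_{I_k}\|x_n-x_{m_k}\|\to0$. Therefore
$$\|x_{m_k}-U_kx_{m_k}\|\le\sum_{n\in I_k}\tau_n\big(\|w_n\|+L\|x_n-x_{m_k}\|\big)+\Big\|\sum_{n\in I_k}g_n\Big\|\to0.$$
Lemma 2.4 gives $\limsup\langle\varphi,j_q(x_{m_k}-x^*)\rangle\le0$. The vectors $u_n$ with $m_k\le n\le m_{k+1}$ differ from $x_{m_k}-x^*$ by a quantity tending uniformly to zero. The claim now follows from (4).

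*Step 4. Convergence.* Summing (10) over $I_k$, we obtain
$$s_{m_{k+1}}\le\big(1-(1-\rho)\bar\alpha_k\big)s_{m_k}+(\bar\alpha_kG_k-cD_k)_++K\sum_{n\in I_k}\chi_n.$$
The middle term is $o(\bar\alpha_k)$. Indeed, otherwise $G_k\ge\epsilon+cD_k/\bar\alpha_k$ along a subsequence, for some $\epsilon>0$. This forces $D_k\to0$ and contradicts Step 3.

The last term is $\ll\bar\alpha_k$ because $\chi_n\ll\alpha_n$. By comparison with the recursion in Lemma 2.6, $s_{m_k}\to0$. For $n\in I_k$, inequality (10) gives
$$s_n\le s_{m_k}+K\bar\alpha_k+K\sum_{i\in I_k}\chi_i.$$
Hence $u_n\to0$, and $x_n=x^*+r_n+u_n\to x^*$. ∎

The dichotomy in Step 4 is a block form of the familiar argument of Maingé [19]. Taking $r_n=0$ recovers the consistent case.

**Corollary 3.2** *Let $E$, $C$, $f$ and $T_n$ be as in Theorem 3.1. Suppose that $T_n\to T$ pointwise and $F(T)=\bigcap_nF(T_n)\neq\emptyset$. Under (A1) and (A2), the sequence (2) converges strongly to the solution of (5).*

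*Proof* Pointwise convergence gives (A3). Since $e_n=0$, condition (A4) holds with $r_n=0$. ∎

The AKTT-condition implies pointwise convergence. Also $\gamma_n(1-\gamma_n)\ge\beta_n(1-\beta_n)(1-t_n)$, so condition (C2) of [4] implies (A2). Corollary 3.2 therefore contains [4, Theorem 3.1] when $\inf\theta_n>0$. That restriction is missing from the statement in [4], but it is used in the proof there. Example 5.1(ii) shows that it cannot simply be omitted.

We next show that (A4) is exact in Hilbert spaces. The hypothesis $\tau_ne_n\ll\theta_n$ below is just (A3) at $x^*$.

**Theorem 3.3** *Let $H_0$ be a real Hilbert space, $H=H_0\oplus\mathbb R$, $q=2$ and $\lambda>0$. Let the parameters satisfy (A1), (A2) and $\theta_n\le2\theta_{n+1}$. Let $\{e_n\}\subset H_0$ satisfy $\tau_ne_n\ll\theta_n$. Then the following are equivalent:*

1. *The sequence $\{e_n\}$ satisfies (A4).*
2. *The sequence (2) converges to $x^*$ for all $C\subset H$, $f$, $T_n$, $T$ as in Theorem 3.1 that satisfy (A3) and $x^*-T_nx^*=e_n$.*

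*If (A4) fails, there is a counterexample with $C=H$, $f=0$, $T=I$ and affine $T_n$, in which no starting point gives $x_n\to x^*=0$.*

*Proof* Theorem 3.1 shows that the first statement implies the second. Suppose that (A4) fails. Put $g_n=\tau_ne_n$ and $c_n=\gamma_n/(1+\gamma_n)^2\in[0,\frac14]$.

Let $W_k$ be the $\alpha$-blocks. A *path* on $W_k=\{m,\dots,N-1\}$ is a tuple $\xi=(\xi_{m-1},\dots,\xi_{N-1})$ in $H_0$. With $d_n=\xi_n-\xi_{n-1}$, define
$$\mathcal E(\xi)=\sum_{n\in W_k}\frac{\|d_n\|^2}{\theta_n},\qquad\Lambda(\xi)=\sum_{n\in W_k}\langle g_n,\xi_n-c_nd_n\rangle.$$
Let $\nu_k$ be the supremum of $\Lambda(\xi)$ subject to $\max_n\|\xi_n\|\le1$ and $\mathcal E(\xi)\le1$.

*Step 1. The numbers $\nu_k$ do not tend to zero.* Write $|p|=(\sum_{W_k}\theta_n\|p_n\|^2)^{1/2}$. Apply the Hahn–Banach theorem to the embedding $\xi\mapsto(\xi,d)$, with the norm $\max\{\max_n\|\xi_n\|,\mathcal E^{1/2}\}$. It gives vectors $\varepsilon_{m-1},\dots,\varepsilon_{N-1}$ and $p_m,\dots,p_{N-1}$ such that
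$$\sum\|\varepsilon_n\|+|p|\le\nu_k,\qquad\Lambda(\xi)=\sum\langle\varepsilon_n,\xi_n\rangle+\sum\langle p_n,d_n\rangle\quad\text{for all }\xi.$$
Set $r_n=p_n+c_ng_n$ on $W_k$, and $r_N=0$. Comparing the coefficients of $\xi_n$, we find
$$r_m=\varepsilon_{m-1},\qquad g_n=\varepsilon_n+r_n-r_{n+1}\quad(n\in W_k).$$
Thus $(1-c_n)r_n=p_n+c_n\varepsilon_n-c_nr_{n+1}$, and so
$$\|r_n\|\le\tfrac43\|p_n\|+\tfrac13\|\varepsilon_n\|+\tfrac13\|r_{n+1}\|.$$
Since $\theta_n\le2\theta_{n+1}$, we get $|r|\le\frac43\nu_k+\frac{\sqrt2}3|r|$. Hence $|r|\le3\nu_k$ and $|g|\le9\nu_k$.

Now join the sequences $r$ from all the blocks. This replaces $r_N=0$ by a vector of norm at most $\nu_{k+1}$. The sum over $W_k$ of the expression in (A4) is then at most $144\nu_k^2+\nu_k+\nu_{k+1}$. So $\nu_k\to0$ would imply (A4).

Consequently, there is $\nu>0$ such that infinitely many blocks carry a path with $\|\xi_n\|\le1$, $\mathcal E(\xi)\le1$ and $\Lambda(\xi)\ge2\nu$.

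*Step 2. Slowing the paths.* Fix $\eta\in(0,1)$ and a path of this kind. Let $d_n^+=d_n$ if $\|d_n\|>\eta^2\theta_n$, and $d_n^+=0$ otherwise. Then $\sum\|d_n^+\|\le\eta^{-2}$. Define
$$\zeta_{m-1}=0,\qquad\zeta_n=(1-\eta\theta_n)\zeta_{n-1}+d_n^+,\qquad\xi'=\xi-\zeta.$$
The increments of $\xi'$ are
$$d_n'=(d_n-d_n^+)+\eta\theta_n\zeta_{n-1},\qquad\text{where }\zeta_{n-1}=\xi_{n-1}-\xi_{n-1}'.$$
Induction gives $\|\xi_n'\|\le2$, and hence $\|d_n'\|\le4\eta\theta_n$. By convexity,
$$\|\zeta_n\|^2\le(1-\eta\theta_n)\|\zeta_{n-1}\|^2+\|d_n^+\|^2/(\eta\theta_n).$$
Summation yields $\sum\eta^2\theta_n\|\zeta_{n-1}\|^2\le1$, and so $\mathcal E(\xi')\le4$.

Summing the corresponding inequality for $\|\zeta_n\|$ gives $\sum\eta\theta_n\|\zeta_{n-1}\|\le\eta^{-2}$. Therefore
$$\|\zeta_{N-1}\|+\sum\|\zeta_n-\zeta_{n-1}\|+\sum\theta_n\|\zeta_n\|\le K_\eta,$$
where $K_\eta$ depends only on $\eta$.

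Let $h_1=0$ and $h_{n+1}=(1-\theta_n)h_n+g_n$. Lemma 2.6 shows that $h_n\to0$. Substituting $g_n=h_{n+1}-h_n+\theta_nh_n$ and summing by parts, we obtain
$$|\Lambda(\zeta)|\le K_\eta\sup_{n\ge m}(\|h_n\|+\|g_n\|).$$
Thus $\Lambda(\xi')\ge\nu$ if the block is late enough.

Put $\Gamma=72(1+2\lambda)$. We now choose numbers $\eta\le1/\Gamma$ tending to zero, and a different block for each of them. After renaming, each chosen block carries a path with
$$\|\xi_n\|\le2,\qquad\|d_n\|\le4\eta\theta_n,\qquad\mathcal E(\xi)\le4,\qquad\Lambda(\xi)\ge\nu.\tag{11}$$

*Step 3. Construction of the mappings.* On a chosen block, define $\Xi_n=(\xi_n,s_n)\in H$, with $s_n\ge2$, by
$$\|\Xi_n\|^2=8+\Gamma\sum_{i=m}^n\|d_i\|^2/\theta_i,\qquad m-1\le n<N.$$
By (11), $|s_n^2-s_{n-1}^2|\le(4\Gamma\eta+4)\|d_n\|$. Hence $|s_n-s_{n-1}|\le2\|d_n\|$ and $\|\Xi_n-\Xi_{n-1}\|\le3\|d_n\|$.

Identify a plane containing $\Xi_n$ and $\Xi_{n-1}$ isometrically with $\mathbb C$, and write $\Xi_{n-1}=\omega\Xi_n$. Using the square root with nonnegative real part, put
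$$\mu=\frac{2(1-\omega)}{\tau_n\big(1+\sqrt{1-4c_n(1-\omega)}\big)}.$$
Then
$$\tau_n\mu=1-\omega+c_n\tau_n^2\mu^2,\qquad\tau_n|\mu|\le2|1-\omega|\le\frac{6\|d_n\|}{\|\Xi_n\|}.\tag{12}$$
Since $c_n\tau_n^2=\gamma_n\theta_n^2$, the equation in (12) says that $(1-\theta_n\mu)(1-\gamma_n\theta_n\mu)=\omega$. The inequality gives $|\mu|\le9\eta$ and
$$1-|\omega|^2=\frac{\Gamma\|d_n\|^2}{\theta_n\|\Xi_n\|^2}\ge\frac{\Gamma}{36}\theta_n|\mu|^2.$$
Since $2\operatorname{Re}(1-\omega)\ge1-|\omega|^2$, it follows that
$$2\tau_n\operatorname{Re}\mu\ge\Big(\frac\Gamma{36}-2\Big)\theta_n|\mu|^2=4\lambda\theta_n|\mu|^2\ge2\tau_n\lambda|\mu|^2.$$

Let $B_n$ act as multiplication by $\bar\mu$ on this plane and as zero on its orthogonal complement. Outside the chosen blocks, put $B_n=0$. Then $\langle B_nx,x\rangle\ge\lambda\|B_nx\|^2$ and $\|B_n\|\to0$. Hence the mappings
$$T_nx=x-B_nx-e_n$$
are $\lambda$-strict pseudo-contractions satisfying (A3) with $T=I$. For $f=0$, we have $x^*=0$, and the defects are the given vectors $e_n$.

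*Step 4. Failure of convergence.* By (6),
$$y_n=(I-\theta_nB_n)(I-\gamma_n\theta_nB_n)x_n-g_n+c_n\tau_nB_ng_n.$$
Take the inner product with $\Xi_n$. Using (12) and $g_n\in H_0$, we get
$$\langle g_n,\xi_n-c_nd_n\rangle\le\langle x_n,\Xi_{n-1}\rangle-\langle y_n,\Xi_n\rangle+\|g_n\|\|d_n\|^2.$$
Since $y_n=x_{n+1}+\alpha_ny_n$, summation over a chosen block $W$ gives
$$\nu\le\sqrt{8+4\Gamma}\,\Big(\|x_m\|+\|x_N\|+2\max_W\|y_n\|\Big)+4\max_W\|g_n\|.$$
If $x_n\to0$, then $y_n\to0$, and the right side tends to zero along the chosen blocks. This is impossible. ∎

## 4 Applications

### 4.1 The explicit rule with power-type parameters

Here $\beta_n$ and $t_n$ are constant, so that $\gamma_n\equiv\gamma$, and
$$\theta_n=\theta n^{-a},\qquad\alpha_n=\alpha n^{-b},\qquad0<\theta\le\delta,\quad0<\alpha<1,\quad a,b>0.\tag{13}$$

**Theorem 4.1** *Let $E$, $C$, $f$ and $T_n$ be as in Theorem 3.1, let $T:C\to C$ have a fixed point, and let $0\le d<1$. Suppose that*
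$$\Big\|\sum_{k=1}^n(T_kx-Tx)\Big\|=O(n^d)\quad\text{for each }x\in C.\tag{14}$$
*If the parameters are as above and*
$$a<b\le1,\qquad b<a+q(a-d),\tag{15}$$
*then (2) converges strongly to the solution of (5). Conversely, if (15) fails, then for every $\lambda>0$ the conclusion fails for some such data on a rectangle in the two-dimensional space $\ell_q^2$.*

*Proof* Assume (15). Then (A1) and (A2) hold, and $d<a$. Put $\Sigma_n(x)=\sum_{k<n}(T_kx-Tx)$. We have
$$\tau_n(T_nx-Tx)=\tau_{n+1}\Sigma_{n+1}(x)-\tau_n\Sigma_n(x)+(\tau_n-\tau_{n+1})\Sigma_{n+1}(x).$$
Here $\tau_n\Sigma_n(x)\to0$, and the last term is $O(n^{d-a-1})$. Hence $\sum\tau_n(T_nx-Tx)$ converges, which gives (A3).

Take $r_n=\tau_n\Sigma_n(x^*)$. The same identity shows that $\|r_{n+1}-r_n+\tau_ne_n\|$ is summable. Moreover,
$$\theta_n(\|r_n\|+\gamma\theta_n\|e_n\|)^q=O\big(n^{-a-q(a-d)}\big)=o(\alpha_n).$$
So (A4) holds, and Theorem 3.1 applies. The converse is proved in Example 5.1. ∎

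### 4.2 The explicit rule for convex combinations of an inconsistent family

The next result finds a fixed point of a convex combination while using only one member of the family at each iteration.

**Corollary 4.2** *Let $\{V_i\}$ be a finite or countable family of $\lambda$-strict pseudo-contractions of $C$, with $\sup_i\|V_ix_0\|<\infty$ for some $x_0\in C$. Let $\mu_i>0$, $\sum\mu_i=1$ and $\sum\mu_i^d<\infty$, where $0\le d<1$. Suppose that $T=\sum\mu_iV_i$ has a fixed point. Let $T_n=V_{i(n)}$, where*
$$N_i(n):=\#\{k\le n:i(k)=i\}\ge n\mu_i-1\quad\text{for all }i,n.$$
*With the parameters of Section 4.1 satisfying (15), the sequence (2) converges strongly to the solution of (5).*

*Proof* The $V_i$ have a common Lipschitz constant, so $\sup_i\|V_ix\|<\infty$ for every $x$. The sum in (14) equals $\sum_i(N_i(n)-n\mu_i)V_ix$. Its coefficients add up to zero, and hence
$$\sum_i|N_i(n)-n\mu_i|=2\sum_i(n\mu_i-N_i(n))_+\le2\sum_i\min\{1,n\mu_i\}\le2n^d\sum_i\mu_i^d.$$
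Now apply Theorem 4.1. ∎

For finitely many mappings with equal weights, the cyclic order is admissible with $d=0$. For $\mu_i=2^{-i}$, one can take $i(n)$ to be one plus the exponent of $2$ in $n$, with any $d\in(0,1)$. In both cases, convergence holds for $a<b\le1$ and $b<(q+1)a$.

In Example 1.1, with $f\equiv u$, the alternating rule therefore converges when $a<b\le1$ and $b<3a$, provided that a least-squares solution exists. Its limit is the least-squares solution nearest to $u$.

## 5 Examples

**Example 5.1** We prove the converse part of Theorem 4.1. Let $E=\ell_q^2$ and $C=[-1,1]\times[0,1]$. Choose $\mu\in(0,1]$ with $\mu^{1-q}\ge4\lambda$. Condition (15) can fail in three ways.

(i) *Suppose $b>1$.* Take $T_n=T=I$, $f=0$ and $x_1\ne0$. Then $x_n=x_1\prod_{k<n}(1-\alpha_k)$, which does not tend to $x^*=0$.

(ii) *Suppose $b\le\min\{a,1\}$.* Take $T_n=T=(1-\mu)I$ and $f\equiv v\in C\setminus\{0\}$, so that $x^*=0$. If $x_n\to0$, then $x_{n+1}-x_n=\alpha_n(v+o(1))$. This contradicts $\sum\alpha_n=\infty$.

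(iii) *Suppose $a<b\le1$ and $b\ge a+q(a-d)$.* Define
$$P(u,s)=\big(u,\,-\tfrac18|u|^q(1-s)\big).$$
We first check that $P$ satisfies (1) with constant $\frac14$. Take two points $(u,s),(u',s')\in C$ with $|u|\ge|u'|$, and put $X=|u-u'|$ and $Y=|u||s-s'|$. The second coordinate of $\Delta=P(u,s)-P(u',s')$ is
$$\tfrac18\big[|u|^q(s-s')-(|u|^q-|u'|^q)(1-s')\big],$$
and $0\le|u|^q-|u'|^q\le q|u|^{q-1}X$. This coordinate has modulus at most $\frac38\max\{X,Y\}$, so $\|\Delta\|^q\le2X^q+\frac38Y^q$. Young's inequality gives $qXY^{q-1}\le4X^q+\frac14Y^q$. Therefore
$$\langle\Delta,j_q(u-u',s-s')\rangle\ge X^q+\tfrac18\big(Y^q-qXY^{q-1}\big)\ge\tfrac12X^q+\tfrac3{32}Y^q\ge\tfrac14\|\Delta\|^q.$$

For $j\ge1$ and $2^j\le n<2^{j+1}$, put $l_j=2^{\lfloor jd\rfloor}$ and $\sigma_n=(-1)^{\lfloor n/l_j\rfloor}$. Put also $\sigma_1=-1$. Each of these dyadic ranges consists of an even number of runs of length $l_j$, with alternating signs. Hence $\sum_{k\le n}\sigma_k=O(n^d)$. The mappings
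$$T=I-\mu P,\qquad T_n=T-(\mu\sigma_n,0)$$
are $\lambda$-strict pseudo-contractions of $C$ into itself, and they satisfy (14). For $d=0$, the family has period two. Since $F(T)=\{0\}\times[0,1]$, the choice $f=0$ gives $x^*=0$.

Suppose that $x_n=(u_n,s_n)\to0$. Then $z_n\to0$ as well. For large $n$, (6) gives
$$u_{n+1}-u_n=-\mu\tau_n\sigma_n+o(\theta_n),\qquad s_{n+1}\ge(1-\alpha_n)s_n+c\,\theta_n|u_n|^q,$$
with $c>0$. The last term comes from the first inner step if $\gamma>0$, and from the second if $\gamma=0$. Summing the inequality, we get
$$\sum_{n\le N}\theta_n|u_n|^q=o\Big(\sum_{n\le N}\alpha_n\Big).\tag{16}$$

On the other hand, consider a run $m,\dots,m+l_j-1$ with $j$ large. The numbers $u_m,\dots,u_{m+l_j}$ are monotone, with gaps at least $c_12^{-ja}$. More than $l_j/2$ of them therefore have modulus at least $c_12^{-ja}l_j/4$. Hence
$$\sum_{n=m}^{m+l_j}\theta_n|u_n|^q\ge c_2l_j2^{-j(a+q(a-d))}\ge c_2l_j2^{-jb}\ge c_3\sum_{n=m}^{m+l_j-1}\alpha_n,$$
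with positive constants independent of the run. Adding these inequalities counts each index on the left at most twice, and the result contradicts (16). So $x_n\not\to x^*$, for every starting point. ∎

**Example 5.2** The theorem also improves the usual error conditions when the step is constant. Let $C=E$, $\theta_n\equiv\theta<\delta$, $\gamma_n\equiv\gamma$ and $\alpha_n=1/(n+1)$. Let $T$ be a $\lambda$-strict pseudo-contraction with a fixed point, and put
$$T_nx=Tx-(-1)^nn^{-s}v,\qquad v\neq0,\quad s>0.$$
The defects $e_n=(-1)^nn^{-s}v$ have summable norms, or norms of order $o(\alpha_n)$, only for $s>1$. Taking $r_n=\tau_ne_n/2$ shows that (A4) holds for all $s>1/q$.

In a Hilbert space, (A4) would imply $\|e_n\|^2\ll\alpha_n$ for these parameters, which is false for $s\le\frac12$. By Theorem 3.3, in dimension at least two, some family with these defects then fails to converge to $x^*$.

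## 6 Conclusion

We close with a comparison to [4] and a note on the scope of the results.

1. Theorem 3.1 needs no common fixed point, and the mappings $T_n$ need not converge at any point. It contains [4, Theorem 3.1], read with $\inf\theta_n>0$.
2. Condition (A4) allows for cancellation among the defects. Under the hypotheses of Theorem 3.3, it is the exact condition on an individual defect sequence.
3. For every $q\in(1,2]$, the range (15) is exact for the class (14).
4. Necessity of (A4) for each individual defect sequence is proved only in Hilbert spaces. We do not claim it in every $q$-uniformly smooth space.
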